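# Unit steps that always satisfy the strong Wolfe conditions: a conjugate gradient-type method for strictly convex functions and a nearly matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nocedal asked for conjugate gradient directions that are well scaled without extra storage. We study this question in the worst case, measuring scaling by whether trial steps satisfy the strong Wolfe conditions. We give a method that stores three vectors and, after one extra evaluation, takes only unit steps. These steps satisfy the conditions on every strictly convex function of $n\ge2$ variables with bounded level sets and a gradient with known Lipschitz constant. On strongly convex functions with condition number $\kappa$, the method reaches relative accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ iterations. We then show that this slow rate is essentially unavoidable. For large $\kappa$ and $n\ge\kappa^2$, every deterministic strong Wolfe method that rejects $o(\log(1/\varepsilon))$ trial points needs $\Omega(\kappa^2\log(1/\varepsilon)/\log\kappa)$ evaluations in the worst case, whatever its directions and storage. At high accuracy, merely matching the rate of steepest descent requires $\kappa^{1/7-o(1)}\log(1/\varepsilon)$ rejections.

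*Keywords:* conjugate gradient method; strong Wolfe conditions; unit step; global convergence; lower complexity bound.

## 1. Introduction

Conjugate gradient methods need only a few vectors of storage, but they spend many of their function evaluations on finding step lengths.

We are concerned with the problem
$$\min f(x),\qquad x\in\mathbb R^n,$$
where $f$ has gradient $g$ and minimum value $f^*$. Writing $g_k=g(x_k)$, a scaled conjugate gradient iteration is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\lambda_kg_k+\beta_kd_{k-1}.\tag{1.1}$$
The line search tries points $z=x+s$, where $x$ is the current iterate, until the strong Wolfe conditions
$$g(x)^Ts<0,\qquad f(z)\le f(x)+\delta g(x)^Ts,\qquad |g(z)^Ts|\le-\sigma g(x)^Ts\tag{1.2}$$
hold. The constants $0<\delta<\sigma<1$ are fixed throughout. These conditions underlie the convergence theory of the Fletcher–Reeves (FR) method (Al-Baali, 1985) and the widely used line search of Moré & Thuente (1994).

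We use the Euclidean norm and put $y_{k-1}=g_k-g_{k-1}$. The class of $\mu$-strongly convex functions with $L$-Lipschitz gradient is denoted by $\mathcal F_{\mu,L}$, and $\kappa=L/\mu$.

Zhang, Zhou & Li (2006) modified the Polak–Ribière–Polyak (PRP) method so that descent is guaranteed by the formula for $d_k$. In their Remark 2.2 they turned to the remaining task of the line search, that of finding the scale. They recalled a suggestion of Nocedal (1996): conjugate gradient methods would become much more efficient if, with no more storage, their directions were scaled as well as quasi-Newton directions, for which the unit step is usually accepted. Their own remedy was a finite-difference initial step, which costs an additional gradient per iteration.

Several results bear on this question. Spectral scaling (Birgin & Martínez, 2001) works well in practice but does not guarantee acceptance. Step formulas such as that of Sun & Zhang (2001) give descent but do not enforce the last condition in (1.2). Quasi-Newton methods eventually accept the unit step (Dennis & Moré, 1977), and Jin, Jiang & Mokhtari (2024) bound the line-search cost of BFGS. These results require an $n\times n$ matrix and regularity of the Hessian. Upper bounds on the cost of a single Wolfe search are given by Fridovich-Keil & Recht (2020).

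The complexity of unrestricted first-order methods on $\mathcal F_{\mu,L}$ in high dimension is of order $\sqrt\kappa\log(1/\varepsilon)$ (Nemirovsky & Yudin, 1983; Nesterov, 2004; Drori & Taylor, 2022). Karimi & Vavasis (2021) attain it with a hybrid conjugate gradient method that gives up the Wolfe conditions. Steepest descent with step $1/L$ needs $O(\kappa\log(1/\varepsilon))$ iterations. Worst-case limitations are also known for particular recurrences, such as PRP and FR with exact searches (Das Gupta et al., 2023) and the heavy-ball method (Ma & Zhang, 2026). We know of no published bound on what (1.2) itself costs an arbitrary method.

The aim of this paper is to determine whether acceptance of the unit step can be guaranteed, and at what price. We show that it can: a method of the form (1.1), with the storage of FR and knowledge of $L$, satisfies (1.2) with $\alpha_k=1$ at every iteration on strictly convex problems with $n\ge2$. Its complexity on $\mathcal F_{\mu,L}$ is $O(\kappa^2\log(1/\varepsilon))$. Our main result is that, in high dimension, no deterministic method with a bounded number of rejected trial points improves on this by more than a factor of order $\log\kappa$. Thus, in the worst case, guaranteed acceptance makes a method slower than steepest descent, and extra storage does not help.

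Section 2 derives the method and Section 3 proves its convergence. Section 4 establishes the lower bound.

## 2. Algorithm

For unit steps, let
$$c_k=y_k^Td_k$$
denote the curvature of $f$ along the step. Since $g_{k+1}^Td_k=g_k^Td_k+c_k$, satisfying (1.2) requires predicting $c_k$. The gradient is only assumed Lipschitz, so we arrange for each step almost to retrace the previous one. Then $c_k$ is close to the known number $c_{k-1}$.

As in Zhang, Zhou & Li (2006), we use one coefficient of the recurrence to prescribe $g_k^Td_k$. Put $\omega=1-(\delta+\sigma)/2$ and
$$d_k=-\lambda_kg_k+\beta_kd_{k-1},\qquad \lambda_k=\frac{c_{k-1}/\omega+\beta_kg_k^Td_{k-1}}{\|g_k\|^2}.\tag{2.1}$$
For every $\beta_k$ this gives $g_k^Td_k=-c_{k-1}/\omega$.

**Theorem 2.1** Let $f$ be convex, let $c_{k-1}>0$ and let $d_k$ be given by (2.1). If
$$|c_k-c_{k-1}|\le\tfrac12(\sigma-\delta)c_{k-1},\tag{2.2}$$
then
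$$\sigma g_k^Td_k\le g_{k+1}^Td_k\le\delta g_k^Td_k,\tag{2.3}$$
and the unit step satisfies (1.2).

*Proof.* The ratio $c_k/(-g_k^Td_k)=\omega c_k/c_{k-1}$ differs from $\omega$ by at most $(\sigma-\delta)/2$. It therefore lies in $[1-\sigma,1-\delta]$, which is (2.3). Convexity gives $f(x_{k+1})-f(x_k)\le g_{k+1}^Td_k$, and (1.2) follows. □

We take $\beta_k$ close to $-1$, and use the remaining freedom to keep the step length proportional to the gradient norm.

**Algorithm 2.1**

**Step 0:** Let $L$ be a Lipschitz constant of $g$. Set $a=(\sigma-\delta)/10$ and $\theta=a(1-\sigma)/72$. Given $x_0$ with $g_0\ne0$, choose $d_{-1}$ orthogonal to $g_0$ with $\|d_{-1}\|=2\theta\|g_0\|/L$. Evaluate $g$ at $x_{-1}=x_0-d_{-1}$. Set $k:=0$.

**Step 1:** Compute
$$b_k=\frac{a\,c_{k-1}}{L\|d_{k-1}\|^2},\qquad t_k=\frac{L\|d_{k-1}\|}{\|g_k\|+\|g_{k-1}\|},\qquad \beta_k=\begin{cases}-1-b_k&\text{if }t_k\le\theta,\\-1+b_k&\text{if }t_k>\theta.\end{cases}$$

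**Step 2:** Form $d_k$ from (2.1) and set $x_{k+1}=x_k+d_k$.

**Step 3:** Increase $k$ by one and return to Step 1.

**Remark 2.1** The old gradient enters only through the scalars $\|g_{k-1}\|$ and $g_{k-1}^Td_{k-1}$, so three vectors suffice. The method has the recurrence and storage of a conjugate gradient method, but its directions are not conjugate on quadratics.

**Remark 2.2** The extra evaluation in Step 0 cannot be avoided when $\kappa>(1+\sigma)/(1-\sigma)$. The data at $x_0$ are compatible with quadratics having Hessians $\mu I$ and $LI$. A step acceptable for both would satisfy $(1-\sigma)|g_0^Ts|\le\mu\|s\|^2$ and $L\|s\|^2\le(1+\sigma)|g_0^Ts|$, which is impossible.

## 3. Global convergence

The following assumption is in force in this section.

**Assumption A**

1. $n\ge2$, and $f$ is strictly convex with bounded level sets.
2. $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

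**Lemma 3.1** Algorithm 2.1 is well defined. For all $k\ge0$, (2.2) holds and
$$\theta/2\le t_k\le2\theta,\qquad |g_k^Td_{k-1}|\le c_{k-1}/(1-\sigma).\tag{3.1}$$

*Proof.* At $k=0$ we have $g_0^Td_{-1}=0$ and $\theta/(1+\theta)\le t_0\le\theta/(1-\theta)$, so (3.1) holds.

Assume (3.1) at $k$, and write $r=\|d_{k-1}\|>0$ and $S_k=\|g_k\|+\|g_{k-1}\|$. Assumption A gives $0<c_{k-1}\le Lr^2$, so $0<b_k\le a\le1/10$. Also $\|g_k\|\ge(S_k-Lr)/2\ge S_k/3>0$. Hence $d_k$ is defined, and
$$\|\lambda_kg_k\|\le\frac{3c_{k-1}}{(1-\sigma)\|g_k\|}\le\frac{9t_k}{a(1-\sigma)}\,b_kr\le\frac{b_kr}4.\tag{3.2}$$
Let
$$v=x_{k+1}-x_{k-1}=-\lambda_kg_k+(1+\beta_k)d_{k-1},\qquad e=g_{k+1}-g_{k-1}.$$
Then $\|v\|\le\frac54b_kr$ and $\|e\|\le L\|v\|$. Since $c_k=(e-y_{k-1})^T(v-d_{k-1})$,
$$|c_k-c_{k-1}|\le L\|v\|(\|v\|+2r)\le3b_kLr^2=3ac_{k-1}.$$
This proves (2.2). By (2.3), $|g_{k+1}^Td_k|\le-g_k^Td_k\le c_k/(1-\sigma)$.

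It remains to bound $t_{k+1}$. By (3.2), $\|d_k\|/r$ differs from $|\beta_k|$ by at most $b_k/4$. Moreover,
$$|S_{k+1}-S_k|\le\|e\|\le\tfrac54b_kt_kS_k\le\tfrac14b_kS_k.$$
Therefore $t_{k+1}/t_k\in[1,2]$ if $t_k\le\theta$, and $t_{k+1}/t_k\in[1/2,1]$ if $t_k>\theta$. In both cases (3.1) holds at $k+1$. □

**Theorem 3.2** Every step of Algorithm 2.1 satisfies (1.2), and $\lim_{k\to\infty}\|g_k\|=0$. If in addition $f\in\mathcal F_{\mu,L}$, then
$$f(x_k)-f^*\le\Big(1-\frac{\delta\theta^2}{2\kappa^2}\Big)^k\big(f(x_0)-f^*\big).\tag{3.3}$$

*Proof.* The first claim follows from Lemma 3.1 and Theorem 2.1, which also give
$$f(x_k)-f(x_{k+1})\ge\delta c_{k-1},\qquad\|d_{k-1}\|\ge\theta\|g_k\|/(2L).$$
Thus the iterates are bounded and $c_k\to0$. If $\|g_k\|$ were bounded away from zero along a subsequence, the pairs $(x_{k-1},x_k)$ would have a limit point $(x,x')$ with $x\ne x'$ and $(g(x)-g(x'))^T(x-x')=0$. This contradicts strict convexity.

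For $f\in\mathcal F_{\mu,L}$ we have $c_{k-1}\ge\mu\|d_{k-1}\|^2$ and $\|g_k\|^2\ge2\mu(f(x_k)-f^*)$. Combining these inequalities yields (3.3). □

## 4. Worst-case efficiency

A *deterministic strong Wolfe method* knows $\mu$, $L$, $x_0$, $f(x_0)$ and $g(x_0)$. It chooses trial points $z_1,z_2,\dots$, each an arbitrary function of all earlier data. After receiving $f(z_i)$ and $g(z_i)$, it either accepts $z_i$ as its new iterate or rejects it. It may accept only if the reported data satisfy (1.2). Any evaluation that does not become an iterate, such as a finite-difference probe, counts as a rejection. Let $F_N$ be the number of rejections among $z_1,\dots,z_N$. Algorithm 2.1 has $F_N=1$.

We construct $f$ while the method runs. Whenever a slight tilt of $f$ would cause a rejection, we apply it. The surviving steps are then so constrained that they barely enlarge the convex hull of the known part of the graph. We measure that hull by a Gaussian average of its support function.

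The use of fresh orthogonal directions is due to Nemirovsky & Yudin (1983), and the smoothing of hard instances follows Guzmán & Nemirovski (2015). Averaged support functions have served as potentials for steepest descent curves (Manselli & Pucci, 1991) and in online learning (Abernethy et al., 2014).

Fix an integer $m\ge1$ and put
$$\tau=\frac\delta{200},\qquad J=\Big\lceil\frac{6m}{\delta\tau}\Big\rceil,\qquad R=5\sqrt J,\qquad\Delta=\frac\tau J,\qquad\Lambda=\frac{4R^2}{\Delta^2}.$$
Multiplying $f$ by a constant, we may assume $\mu=\tau$ and $L=\kappa\tau$. Put
$$w=\frac{2400J^2}L,\qquad\gamma=\frac{\tau}{4\sqrt{\log\kappa}},\qquad\varepsilon_0=8\kappa^{-4},\qquad N_0=\Big\lfloor\frac{(1-\sigma)\delta^4\gamma^2\tau^2}{64w^2\Lambda}\Big\rfloor.$$
Thus $N_0=\lfloor c\kappa^2/(J^7\log\kappa)\rfloor$ for a constant $c=c(\delta,\sigma)\in(0,1/3)$.

We assume $n\ge\kappa^2$ and $\kappa\ge Cm^4$. Here $C=C(\delta,\sigma)$ is large enough that $\kappa\ge4800J^4/\tau^3$ and $N_0\ge1$; the latter is possible because $\kappa^2/m^7\ge C^{7/4}\kappa^{1/4}$. Then
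$$w\le\Delta^2/2,\qquad\Lambda+\tau\le L/2,\qquad N_0\varepsilon_0\le\tau,\qquad2N_0<n.\tag{4.1}$$

We begin with the estimate that produces the factor $\kappa^2$. Let $\xi$ be a centred Gaussian vector in $\mathbb R^n$ with covariance $\gamma^2I$, and write $t_+=\max\{t,0\}$. The vector $\xi$ is used only in the analysis.

**Lemma 4.1** Let $\eta:\mathbb R^n\to\mathbb R$ be concave and $4$-Lipschitz.

(a) If $\eta(p)\le\rho$ whenever $\|p\|\le\tau$, then $\mathbb E(\eta(\xi)-\rho)_+\le\varepsilon_0$.

(b) Let $\zeta(p)=b+s^Tp$, where $b\le2$ and $0<\|s\|\le4$, and let $A\ge0$. Suppose that $\eta\le\zeta$ on $\mathbb R^n$, and that $\eta(p)\zeta(p)\le A$ whenever $\|p\|\le\tau$ and $\eta(p)>0$. Then
$$\mathbb E\,\eta(\xi)_+\le\frac A{\gamma\|s\|}+\varepsilon_0.$$

*Proof.* We use a consequence of Fenchel's duality theorem (Rockafellar, 1970, Theorem 31.1). If $\psi$ is convex on a convex set $D$ and $\eta\le\psi$ on $D$, there is an affine function $\alpha$ with $\eta\le\alpha$ on $\mathbb R^n$ and $\alpha\le\psi$ on $D$. Since $\eta$ is $4$-Lipschitz, $\|\nabla\alpha\|\le4$.

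The projection $\xi'$ of $\xi$ onto a two-dimensional subspace satisfies $\mathbb P(\|\xi'\|>\tau)=e^{-\tau^2/(2\gamma^2)}=\kappa^{-8}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(2+4\|\xi'\|)\mathbf 1_{\{\|\xi'\|>\tau\}}\big]\le\varepsilon_0.\tag{4.2}$$

For (a), take $\psi=\rho$ on $\{\|p\|\le\tau\}$ and a subspace containing $\nabla\alpha$. Then $\alpha(\xi)-\rho=\alpha(\xi')-\rho$ is nonpositive if $\|\xi'\|\le\tau$, and is always at most $4\|\xi'\|$. Now apply (4.2).

For (b), take $\psi=A/\zeta$ on $D=\{\|p\|\le\tau,\ \zeta(p)>0\}$, and let $\varphi=\min\{\alpha,\zeta\}\ge\eta$. The function $\varphi$ is concave and depends only on the projection onto a two-dimensional subspace containing $s$ and $\nabla\alpha$. By (4.2), the event $\|\xi'\|>\tau$ contributes at most $\varepsilon_0$ to $\mathbb E\,\varphi(\xi)_+$.

Use orthonormal coordinates $(p_1,p_2)$ in this subspace, with $p_1$ along $s$, and fix $p_2$. The conditions $\|p\|\le\tau$ and $\varphi(p)>0$ define an interval of values of $p_1$. Suppose its length $l$ is positive. Since $\zeta>0$ on the interval, $\zeta\ge\|s\|l/2$ at its midpoint, and so $\varphi\le2A/(\|s\|l)$ there. By concavity, the integral of $\varphi$ over the interval is at most $2A/\|s\|$. The density of the first coordinate of $\xi'$ is at most $1/(2\gamma)$, and averaging over the second gives (b). □

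The construction proceeds in rounds. At the start of a round, $f\in\mathcal F_{\mu,L}$ has the following property.

**(P)** There is a closed ball, with centre $\hat x$ and containing no evaluated point, on which $f(x)=f(\hat x)+(1+\tau/2)\|x-\hat x\|^2$.

If this ball has radius $\nu R$, we work during the round with $\nu^{-2}(f(\hat x+\nu x)-f(\hat x))$. This change preserves $\mathcal F_{\mu,L}$ and (1.2), and the ball becomes $B=\{\|x\|\le R\}$. Write
$$f(x)=h(x)+\tfrac\tau2\|x\|^2.$$
Initially $h$ is convex and equals $\|x\|^2$ on $B$, so
$$h(x)\ge\|x\|\min\{\|x\|,R\}\qquad\text{for all }x.\tag{4.3}$$

We change $h$ only by *merging* it with a function $P$, that is, by replacing it with
$$\tilde h=\max_{0\le t\le1}\big\{(1-t)h+tP-\tfrac w2t^2\big\}.$$
The maximizer is $t=\min\{1,(P-h)_+/w\}$, and
$$\max\{h,P-w/2\}\le\tilde h\le\max\{h,P\},\qquad\nabla\tilde h=(1-t)\nabla h+t\nabla P.\tag{4.4}$$
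Call $P$ *admissible* if

- it is convex with $\Lambda$-Lipschitz gradient;
- $\|\nabla P\|\le2R$ on $B$;
- $P\le h$ at all points already evaluated and wherever $\|x\|\ge R-1$.

**Lemma 4.2** Merges with admissible functions preserve the convexity of $h$, inequality (4.3), all reported data, and the values of $h$ for $\|x\|\ge R-1$. They keep $\|\nabla h\|\le2R$ on $B$. After at most $2J+1$ of them, $f\in\mathcal F_{\mu,L}$.

*Proof.* The first sentence follows from the definition and (4.4).

Let $x\in B$, and follow the direction $\nabla h(x)$ from $x$ to a point $x'\in\partial B$. Monotonicity of the gradient gives $\|\nabla h(x)\|\le\|\nabla h(x')\|=2R$.

On $B$ we therefore have $\|\nabla P-\nabla h\|\le4R$, and $t$ is $(4R/w)$-Lipschitz. By (4.4), if $\nabla h$ is $\Lambda'$-Lipschitz on $B$ with $\Lambda'\ge\Lambda$, then $\nabla\tilde h$ is $(\Lambda'+16R^2/w)$-Lipschitz there. Hence the Lipschitz constant of $g$ on $B$ is at most
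$$\tau+\Lambda+(2J+1)16R^2/w\le L.$$
Since $f$ is unchanged for $\|x\|>R-1$, its gradient is $L$-Lipschitz everywhere. □

Let $Z$ be the set of trial points evaluated so far in the round. Define
$$M(p)=\max\Big\{-1,\ \max_{z\in Z,\ \|z\|\le2}\big(p^Tz-h(z)\big)\Big\},\qquad U(x)=\max_{\|p\|\le\tau}\big(p^Tx-M(p)\big).$$
Both functions are convex, $M$ is $2$-Lipschitz and $U$ is $\tau$-Lipschitz. Using (4.3), we get
$$U(x)\le1+\tau\|x\|,\qquad U(x)<h(x)\ \text{ if }\|x\|\ge2,\qquad U\le h\ \text{ on }Z.\tag{4.5}$$

Two kinds of merge are used while the round lasts.

*Tilting.* Given a new trial point $z$ and a vector $p$ with $\|p\|\le\tau$, merge with
$$P(x)=p^Tx-M(p)-4\sqrt J\,u^Tx.$$
Here $u$ is a unit vector orthogonal to $Z\cup\{z\}$ and to the vectors $u$ used earlier in the round. It exists by (4.1). We have $P\le U\le h$ on $Z$ and $P(x)\le1+(\tau+4\sqrt J)\|x\|$, so $P$ is admissible by (4.3).

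*Smoothing.* Put $r=U-h$ and $Q=(1-\Delta)h+\Delta U=h+\Delta r$. Merge with the Moreau envelope
$$P(x)=\min_y\big\{Q(y)+\tfrac\Lambda2\|x-y\|^2\big\}.$$
This envelope is convex with $\Lambda$-Lipschitz gradient. For every $v\in\partial Q(x)$ it satisfies $\|\nabla P(x)\|\le\|v\|$ and $Q(x)-\|v\|^2/(2\Lambda)\le P(x)\le Q(x)$. On $B$ we have $\|v\|\le2R$, so $P$ is admissible by (4.5). Where $r\ge\Delta$ we have $P-h\ge\Delta^2/2\ge w$, and so $\tilde h=P-w/2$.

After smoothing, the new gradient $g$ satisfies
$$(g(z)-g(x))^T(z-x)\le2\Lambda\|z-x\|^2\qquad\text{if }x,z\in B\text{ and }r(z)\ge2\Delta.\tag{4.6}$$
Indeed, $r$ is $3R$-Lipschitz on $B$. If $\|z-x\|<\Delta/(3R)$, both points lie in the open set $\{r>\Delta\}$, where $\nabla\tilde h=\nabla P$. Otherwise $\|\nabla\tilde h(z)-\nabla\tilde h(x)\|\le4R\le\Lambda\|z-x\|$.

We now give the rule for answering a trial point $z$. With the current $h$ and $M$, let
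$$\eta(p)=p^Tz-h(z)-M(p),\qquad\rho=\max_{\|p\|\le\tau}\eta(p)=U(z)-h(z).$$

- **Case (i).** If $\rho>\tau/m$, tilt with a maximizing $p$.
- **Case (ii).** If $\rho\le\tau/m$, and the method would reject $z$ either with $h$ unchanged or after some tilt, make such a choice.
- **Case (iii).** Otherwise leave $h$ unchanged. The point $z$ is then accepted, and it would also be accepted after every tilt.

Report $f(z)$ and $g(z)$, and add $z$ to $Z$. In cases (i) and (ii), then apply smoothing. The round ends when it contains $m$ rejections or $N_0$ trial points, or when the method stops.

**Lemma 4.3** Cases (i) and (ii) occur at most $J$ times in total in a round.

*Proof.* At most $m$ occurrences are rejections. Consider an accepted point $z=x+s$ of case (i), and let $\tilde f$ be the function after tilting. By (4.4) and (4.5), $\|z\|<2$ and
$$f(z)+\tau/(2m)\le\tilde f(z)\le1+4\tau.$$
By convexity and (1.2),
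$$-g(x)^Ts\ge f(x)-f(z)\ge\tilde f(z)-f(z)\ge\tau/(2m).$$
The step therefore lowers the value at the iterate by at least $\delta\tau/(2m)$. Since $f\ge0$, at most $4m/(\delta\tau)$ such steps follow the first one. Finally, $m+1+4m/(\delta\tau)\le J$. □

**Lemma 4.4** Every trial point $z$ of the round satisfies $h(z)\ge7/8$.

*Proof.* Let $\ell=-M(0)$ at the end of the round. By (4.3), it suffices to prove $\ell\ge7/8$. Initially $M\equiv-1$, so Jensen's inequality shows that $1-\ell$ is at most the total increase of $\mathbb EM(\xi)$.

Only points with $\|z\|\le2$ change $M$. For such a point, $\eta$ is concave and $4$-Lipschitz, and the increase of $M(\xi)$ is at most $\eta(\xi)_+$. Each point will contribute one term $\varepsilon_0$ through Lemma 4.1. These terms total at most $\tau$, and we omit them below.

*Exceptional points.* In case (i), tilting lowers the maximum of $\eta$ over $\|p\|\le\tau$ to at most $w/2$. By Lemma 4.1(a), these points contribute at most $Jw/2\le\tau$. Points of case (ii) contribute at most $m\cdot\tau/m=\tau$. Points of case (iii) with $\rho\le0$ contribute nothing. The first point of case (iii) with $\rho>0$ contributes at most $\tau$, and by (4.5) its value of $f$ is at most $1+4\tau$.

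Call the later points of case (iii) with $\rho>0$ *regular*. For a regular point $z$ with current iterate $x$, put
$$s=z-x,\qquad q=-g(x)^Ts,\qquad\Gamma=f(x)-f(z),\qquad y=g(z)-g(x).$$
Both $x$ and $z$ are trial points of this round with $f\le1+4\tau$, so their norms are less than $2$. Convexity, (1.2) and the monotonicity of the accepted values give
$$\delta q\le\Gamma\le q,\qquad(1-\sigma)q\le y^Ts\le2q,\qquad\sum_{\rm regular}\Gamma\le1+4\tau-\ell\le2.\tag{4.7}$$
Tilting with a maximizing $p$ would raise $f(z)$ by at least $\rho-w/2$, and $z$ would still be accepted. Hence
$$\rho\le(1-\delta)\Gamma+w/2.\tag{4.8}$$
We divide the regular points into three groups.

*Group 1: $\Gamma\ge w/\delta$.* Here $\rho\le(1-\delta/2)\Gamma$. By Lemma 4.1(a) and (4.7), this group contributes at most $(1-\delta/2)(1-\ell)+4\tau$.

*Group 2: $\Gamma<w/\delta$ and $r(z)<2\Delta$*, where $r$ is the function used in the most recent smoothing. Fix one smoothing and let $M'$ be the function $M$ at that time. For each associated point $z$ of this group, the function
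$$\eta_z'(p)=p^Tz-h(z)-M'(p)$$
is at most $r(z)<2\Delta$ for $\|p\|\le\tau$. For fixed $\xi$, the number $M(\xi)$ never decreases and is at least $M'(\xi)$. The increases caused by these points therefore add up to at most
$$\max_z\eta_z'(\xi)_+\le2\Delta+\sum_z\big(\eta_z'(\xi)-2\Delta\big)_+.$$
By Lemmas 4.1(a) and 4.3, the group contributes at most $2J\Delta=2\tau$.

*Group 3: the remaining regular points.* For these, $y^Ts\le2\Lambda\|s\|^2$. This follows from (4.6), or from $h=\|x\|^2$ on $B$ if no smoothing has yet occurred. By (4.7),
$$\|s\|^2\ge(1-\sigma)\Gamma/(2\Lambda).\tag{4.9}$$
Put $\zeta(p)=h(x)-h(z)+s^Tp$. Since $M(p)\ge p^Tx-h(x)$, we have $\eta\le\zeta$ on $\mathbb R^n$. Also $h(x)-h(z)\le2$ and $\|s\|\le4$.

Suppose that $\|p\|\le\tau$ and $\eta(p)>0$. Since $\Gamma<w/\delta$, (4.8) gives $\eta(p)\le w/\delta$. Tilting with $p$ would thus have weight
$$t=\min\{1,\eta(p)/w\}\ge\delta\eta(p)/w$$
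at $z$. As $u^Ts=0$, it would change $g(z)^Ts$ by $t(p-\nabla h(z))^Ts$. The last condition in (1.2) holds both with and without the tilt, so this change is at most $2q$. Convexity of $h$ gives
$$\zeta(p)\le(p-\nabla h(x))^Ts\le(p-\nabla h(z))^Ts+y^Ts.$$
Therefore $t\zeta(p)\le4q\le4\Gamma/\delta$, and
$$\eta(p)\zeta(p)\le4w\Gamma/\delta^2.$$
By Lemma 4.1(b), (4.9), the Cauchy–Schwarz inequality and the choice of $N_0$, the group contributes at most
$$\sum\frac{4w\Gamma}{\delta^2\gamma\|s\|}\le\frac{4w}{\delta^2\gamma}\sqrt{\frac{2\Lambda}{1-\sigma}}\sum\sqrt\Gamma\le\frac{8w}{\delta^2\gamma}\sqrt{\frac{\Lambda N_0}{1-\sigma}}\le\tau.$$

Adding all the contributions gives $1-\ell\le(1-\delta/2)(1-\ell)+11\tau$. Thus $1-\ell\le22\tau/\delta<1/8$. □

**Lemma 4.5** At the end of the round, one further admissible merge restores (P) on a ball $B'\subset B$ of radius $\tau/R$. On this ball $f\le3/4$.

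*Proof.* Let $\hat x=(2\sqrt J)^{-1}\sum u$, the sum being over the at most $J$ tilts of the round. Then $\|\hat x\|\le1/2$, so initially $h(\hat x)\le1/4$. Each tilt has $P(\hat x)\le\tau/2+1-2<0$ and leaves $h(\hat x)$ unchanged. Each smoothing raises $h(\hat x)$ by at most $2\Delta$. Hence $h(\hat x)\le1/4+2\tau\le1/3$ at the end of the round.

Let $H(v)=\|v\|^2$ for $\|v\|\le\tau$, and $H(v)=2\tau\|v\|-\tau^2$ otherwise. Put
$$P(x)=\tfrac23+H(x-\hat x)-\tau\hat x^T(x-\hat x).$$
Then $\|\nabla P\|\le3\tau$. Consequently $P<3/4$ for $\|x\|\le2$, and $P<h$ for $\|x\|\ge2$. By Lemma 4.4, $P$ is admissible.

On $B'=\{\|x-\hat x\|\le\tau/R\}$ we have $h\le1/3+2\tau$ and $P\ge2/3-\tau$. This ball therefore contains no evaluated point, and the merged function equals $P-w/2$ on it. Adding $\frac\tau2\|x\|^2$ gives the form required in (P), with values at most $3/4$. The round has used at most $2J+1$ merges, so $f\in\mathcal F_{\mu,L}$ by Lemma 4.2. □

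We can now prove the main theorem.

**Theorem 4.6** There is a constant $C\ge2$, depending only on $\delta$ and $\sigma$, with the following property. Let $m\ge1$ be an integer, $\kappa\ge Cm^4$ and $n\ge\kappa^2$. For every deterministic strong Wolfe method and every $x_0\in\mathbb R^n$, there is $f\in\mathcal F_{\mu,L}$ such that each trial point $z_N$ satisfies
$$\frac{f(z_N)-f^*}{f(x_0)-f^*}\ge(Cm)^{-2T},\qquad T=1+\frac{F_N}m+\frac{Cm^7N\log\kappa}{\kappa^2}.\tag{4.10}$$

*Proof.* Choose the origin at distance $2R$ from $x_0$ and start with $f(x)=(1+\tau/2)\|x\|^2$. Property (P) holds on $B$. Carry out rounds $j=0,1,\dots$, applying Lemma 4.5 after each. The ball of round $j$ has radius $\nu^jR$, where $\nu=\tau/R^2$.

The balls are nested, and each round increases $f$ only inside its ball. The functions therefore converge pointwise. Their limit $f$ lies in $\mathcal F_{\mu,L}$, because convexity of $f-\frac\mu2\|x\|^2$ and of $\frac L2\|x\|^2-f$ passes to pointwise limits. The limit agrees with all reported data.

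In the normalization of round $j$, its trial points have $f\ge7/8$. The limit function is at most $3/4$ on the boundary of the next ball. In the original normalization, these points therefore satisfy $f(z)-f^*\ge\nu^{2j}/8$. Since $f(x_0)-f^*\le8R^2$ and $\nu^2\le1/(64R^2)$, the ratio in (4.10) is at least $\nu^{2(j+1)}$.

Every round before the one containing $z_N$ has $m$ rejections or $N_0$ trial points. Hence $j\le F_N/m+N/N_0$. Enlarging $C$ so that $1/\nu\le Cm$ and $1/N_0\le Cm^7\kappa^{-2}\log\kappa$ gives (4.10). □

**Corollary 4.7** Let $n\ge\kappa^2$. Suppose that, on every $f\in\mathcal F_{\mu,L}$, a deterministic strong Wolfe method finds a point $z$ with $f(z)-f^*\le\varepsilon(f(x_0)-f^*)$ using at most $N$ trial points and $F$ rejections.

(a) If $\kappa\ge C$ and $F+1\le\log(1/\varepsilon)/(4\log C)$, then
$$N\ge\frac{\kappa^2\log(1/\varepsilon)}{4C\log C\,\log\kappa}.$$

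(b) Fix $1/2\le\pi<2$ and $0<\beta<(2-\pi)/7$. For all sufficiently large $\kappa$ and all $\varepsilon\le\kappa^{-2}$,
$$N\le\kappa^\pi\log(1/\varepsilon)\quad\text{implies}\quad F\ge\kappa^\beta\log(1/\varepsilon).$$

*Proof.* For every $m$ allowed in Theorem 4.6,
$$1+\frac Fm+\frac{Cm^7N\log\kappa}{\kappa^2}\ge\frac{\log(1/\varepsilon)}{2\log(Cm)}.$$
Taking $m=1$ gives (a).

For (b), take $m=\lfloor\kappa^{\beta'}\rfloor$ with $\beta<\beta'<(2-\pi)/7$. This choice is allowed for large $\kappa$, since $\beta'<1/4$. The right side is then at least $W=\log(1/\varepsilon)/\log\kappa\ge2$, and the third term on the left is at most $W/4$. Hence $F\ge mW/4\ge\kappa^\beta\log(1/\varepsilon)$ for large $\kappa$. □

Part (a) and (3.3) show that Algorithm 2.1 is optimal, up to a factor of order $\log\kappa$, among deterministic methods with a bounded number of rejections. Part (b) with $\pi$ close to $1$ shows that any such method as fast as steepest descent must reject a number of points that grows polynomially in $\kappa$. Both statements apply to PRP, its three-term modification, BFGS and L-BFGS whenever they use (1.2), however their initial steps are chosen.

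We do not claim that the factor $\log\kappa$ or the exponent $1/7$ is sharp, and the constants have not been optimized. The lower bound leaves open the cases of randomized methods, the weak Wolfe conditions and functions with a Lipschitz Hessian. Algorithm 2.1 shows what can be guaranteed; it is not intended to compete with existing codes, and no numerical experiments are reported.

## References

Abernethy, J., Lee, C., Sinha, A. & Tewari, A. (2014) Online linear optimization via smoothing. *Proceedings of the 27th Conference on Learning Theory*.

Al-Baali, M. (1985) Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA J. Numer. Anal.*, **5**, 121–124.

Birgin, E. G. & Martínez, J. M. (2001) A spectral conjugate gradient method for unconstrained optimization. *Appl. Math. Optim.*, **43**, 117–128.

Das Gupta, S., Freund, R. M., Sun, X. A. & Taylor, A. (2023) Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

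Dennis, J. E. & Moré, J. J. (1977) Quasi-Newton methods, motivation and theory. *SIAM Rev.*, **19**, 46–89.

Drori, Y. & Taylor, A. (2022) On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, **68**. arXiv:2101.09740.

Fridovich-Keil, S. & Recht, B. (2020) Approximately exact line search. arXiv:2011.04721.

Guzmán, C. & Nemirovski, A. (2015) On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, **31**, 1–14.

Jin, Q., Jiang, R. & Mokhtari, A. (2024) Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. *Advances in Neural Information Processing Systems*, **37**.

Karimi, S. & Vavasis, S. (2021) Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613.

Ma, J. & Zhang, J. (2026) A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.

Manselli, P. & Pucci, C. (1991) Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, **38**, 211–227.

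Moré, J. J. & Thuente, D. J. (1994) Line search algorithms with guaranteed sufficient decrease. *ACM Trans. Math. Softw.*, **20**, 286–307.

Nemirovsky, A. S. & Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Nesterov, Y. (2004) *Introductory Lectures on Convex Optimization*. Boston: Kluwer.

Nocedal, J. (1996) Conjugate gradient methods and nonlinear optimization. *Linear and Nonlinear Conjugate Gradient-Related Methods* (L. Adams & J. L. Nazareth, eds). Philadelphia: SIAM, pp. 9–23.

Rockafellar, R. T. (1970) *Convex Analysis*. Princeton: Princeton University Press.

Sun, J. & Zhang, J. (2001) Global convergence of conjugate gradient methods without line search. *Ann. Oper. Res.*, **103**, 161–173.

Zhang, L., Zhou, W. & Li, D.-H. (2006) A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.*, **26**, 629–640.
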